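\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ort}{\mathrm{ort}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Rethinking the Orthogonality Gap with a Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theoretical result behind Performers: in every
dimension, orthogonal sampling improves the mean squared error and the Chernoff
bound of positive random features by an explicit amount. The original proof
compares all mixed moments of the orthogonal and independent ensembles. We
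instead replace each nonlinearity by the quadratic with the same mean and the
same value at zero. The two cross once, so the replacement can only increase the
expectation of a product, and the quadratic case is immediate. This gives one
sharp inequality from which both bounds follow, for every isotropic distribution
and every entire function with nonnegative coefficients. The variance bound is
recovered exactly. The tail bound, as printed, has an incorrect coefficient; we
give a counterexample and prove a stronger form of the corrected statement.
\end{abstract}

\section{Introduction and related work}

Performers \citep{performer} approximate softmax attention by averaging positive
random features along mutually orthogonal directions \citep{ort}. The use of
orthogonal directions is justified by Theorems 5 and 6 of \citet{performer},
which that paper singles out as its two main theoretical results, and whose
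softmax instances are its Theorems 3 and 2. They quantify the
\emph{orthogonality gap}, that is, the gain over independent sampling in the
tail bound and in the mean squared error (MSE). These are the results we prove.
We do not revisit that paper's theorems on kernel regularization and uniform
convergence.

The original proof expands a moment generating function into a triple series,
evaluates every mixed moment of both ensembles, and maximizes a ratio of Gamma
functions over all multi-indices. A second expansion handles the MSE.
\citet{chefs} extend the variance bound to a larger family of features by
conditioning on the lengths of the samples. \citet{simplex} give an exact series
for the variance gap of exponential features with Gaussian samples, but this does
not cover general distributions and nonlinearities, or tails. The work closest in
spirit to ours is \citet{lin}, which shows that the absolute projections of an
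orthogonal ensemble are negatively dependent. For functions monotone in the
absolute value, it deduces that orthogonality increases neither the MSE nor the
moment generating function. That argument does not give the size of the gap.

We obtain the gap by comparing the nonlinearity with a \textbf{quadratic}, while
keeping the ensemble fixed. The key step is a pointwise inequality between
functions of one variable. The proof needs no multiple series, Gamma functions or
theorems on negative dependence, and it treats variance and tails at once. It
also identifies the extremal functions and does not need analyticity.

The ingredients are classical. Testing a function with one sign change against a
monotone function is the cut criterion of \citet{karlin}. Enlarging one
coordinate of a point on a sphere shrinks the others, which is the phenomenon
behind the subindependence inequalities of \citet{ball} and \citet{barthe}, and
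behind \citet{lin}. Exchanging one factor at a time is in the style of
Lindeberg's method. The rotation argument and the Gaussian polar decomposition
used below are standard and also appear in \citet{performer}. Our contribution is
the reduction to the quadratic case. None of these works is needed to check the
proof.

\section{Orthogonal Random Features \& the Replacement Mechanism}

\subsection{Preliminaries - beautiful functions and their estimators}

Let $\Omega$ be an isotropic (rotation-invariant) distribution on $\R^d$, let
$\omega\sim\Omega$, and fix $\z\in\R^d$. Let $g(x)=\sum_{k\ge0}a_kx^k$ be entire
with all $a_k\ge0$, and suppose that $X=g(\omega^\top\z)$ is integrable.
\citet{performer} call $F(\z)=\E X$ a \emph{beautiful function}. We write
$M_X(\theta)=\E e^{\theta X}$.

For $m\le d$, the \emph{orthogonal ensemble} is $\omega_i^{\ort}=R_i\mathbf{u}_i$,
$i=1,\dots,m$. Here the $\mathbf{u}_i$ are rows of a Haar-distributed orthogonal
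matrix $\mathbf{U}$, and the $R_i$ are independent copies of $R=\|\omega\|$,
independent of $\mathbf{U}$. This is the ensemble analyzed in \citet{performer}.
With $\omega_i^{\iid}$ denoting independent copies of $\omega$, the two unbiased
estimators of $F(\z)$ are
\[
\widehat F_m^{\ort}(\z)=\frac1m\sum_{i=1}^m g\big((\omega_i^{\ort})^\top\z\big),
\qquad
\widehat F_m^{\iid}(\z)=\frac1m\sum_{i=1}^m g\big((\omega_i^{\iid})^\top\z\big).
\]
For $m=1$ they have the same law and there is no gap to prove, so we assume
$2\le m\le d$ throughout.

For kernel estimation one takes $\z=\x+\y$ and $g=\Lambda\exp$, where
$\Lambda=\exp(-(\|\x\|^2+\|\y\|^2)/2)$. If $\Omega=\mathcal N(0,\mathbf I_d)$,
then $F(\z)$ is the softmax-kernel $\mathrm{SM}(\x,\y)=\exp(\x^\top\y)$. If
$\Omega$ is uniform on the sphere of radius $\sqrt d$, then $F(\z)$ is the
regularized kernel $\mathrm{SMREG}(\x,\y)$.

\subsection{How to replace a nonlinearity by a quadratic}

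We use nonnegativity of the coefficients mainly through the following
consequence.

\begin{definition}
A Borel function $\varphi:\R\to\R$ is \emph{admissible} if
$\varphi_0(t)=\frac12\big(\varphi(\sqrt t)+\varphi(-\sqrt t)\big)$ is
nonnegative, nondecreasing and convex on $[0,\infty)$.
\end{definition}

The function $g$ is admissible, since $g_0(t)=\sum_k a_{2k}t^k$. So is
$e^{\theta g}$ for $\theta>0$, which is again entire with nonnegative
coefficients.

After averaging over its length and sign, a feature becomes a convex function of
one squared coordinate $T_i$ of a random unit vector. Replace this function by
the affine one with the same mean and the same value at zero (affine in $T_i$
means quadratic in the projection). The feature goes up where $T_i$ is small and
down where $T_i$ is large. Since $\sum_jT_j=1$, small $T_i$ is where the other
features are large. Hence the expected product of the features goes up.

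\section{Theoretical results}

We first state the inequality produced by this replacement and then its
consequences. The proofs are in the Appendix. We use the conventions $0^0=1$ and
$0\cdot\infty=0$.

\begin{theorem}[quadratics are extremal]\label{thm:product}
Let $\varphi$ be admissible with $\varphi(\omega^\top\z)$ integrable. Put
$\mu=\E\varphi(\omega^\top\z)$, $c=\varphi(0)$ and $b=\mu-c$. If the product
below is nonnegative or integrable, then
\begin{equation}\label{eq:product}
\E\prod_{i=1}^m\varphi\big((\omega_i^{\ort})^\top\z\big)
\;\le\;\sum_{k=0}^m\binom mk\rho_k\,c^{m-k}b^k
\;\le\;\mu^m-\frac{m(m-1)}{d+2}\,c^{m-2}b^2,
\end{equation}
where $\rho_k=d^k/\E\|\gamma\|^{2k}$ for $\gamma\sim\mathcal N(0,\mathbf I_d)$.
The first inequality is an equality for $\varphi(x)=c+\beta x^2$ with
$c,\beta\ge0$. The second is an equality for $m=2$.
\end{theorem}

For independent samples the left side of \eqref{eq:product} would equal $\mu^m$.
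Taking two factors and $\varphi=g$ gives Theorem 6 of \citet{performer}.

\begin{theorem}[orthogonality lowers the MSE]\label{thm:mse}
For every beautiful function,
\[
\MSE\big(\widehat F_m^{\ort}(\z)\big)\le
\MSE\big(\widehat F_m^{\iid}(\z)\big)
-\Big(1-\frac1m\Big)\frac{2}{d+2}\big(F(\z)-a_0\big)^2 .
\]
\end{theorem}

Equality holds for $g(x)=x^2$, so the constant is optimal. Taking
$\varphi=e^{\theta g}$ instead improves on the Chernoff bound
$e^{-\theta ma}M_X(\theta)^m$ of the independent estimator.

\begin{theorem}[orthogonality lowers the tail bound]\label{thm:tail}
For every beautiful function, every $a\in\R$ and every $\theta>0$ with
$M_X(\theta)<\infty$,
\[
\mathbb P\big[\widehat F_m^{\ort}(\z)>a\big]\le
e^{-\theta ma}\big(M_X(\theta)^m-G\big),
\]
where
\begin{equation}\label{eq:gap}
G=\frac{m(m-1)}{d+2}\,e^{(m-2)\theta a_0}\big(M_X(\theta)-e^{\theta a_0}\big)^2
\;\ge\;\frac{\theta^4m(m-1)}{4d^2(d+2)}\;e^{m\theta a_0}a_1^4\;
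\|\z\|^4\big(\E\|\omega\|^2\big)^2 .
\end{equation}
\end{theorem}

If $M_X(\theta)=\infty$, the Chernoff bound is vacuous. Theorem 5 of
\citet{performer} has the right side of \eqref{eq:gap} as its gap, with
$a_0^{m-2}a_1^2$ in place of $e^{m\theta a_0}a_1^4$. \textbf{With that
coefficient the statement is false for every $m\ge2$.} The coefficient that the
original argument yields is $a_1^4$, and Theorem~\ref{thm:tail} implies this
corrected statement because $e^{m\theta a_0}\ge1$ (see
Appendix~\ref{app:discussion} for both points). It also implies the printed
statement whenever $a_0^{m-2}\le e^{m\theta a_0}a_1^2$, in particular for
$g=\exp$. Moreover, $G$ remains positive in cases with $a_1=0$, such as
$g=\cosh$, where the original gap vanishes.

For kernel estimation we have $a_0=a_1=\Lambda$ and $\E\|\omega\|^2=d$.
Substituting these values gives the following.

\begin{corollary}[softmax-kernels]\label{cor:softmax}
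For $\mathrm K\in\{\mathrm{SM},\mathrm{SMREG}\}$, orthogonal sampling lowers the
MSE of the positive random feature estimator by at least
$\frac{2(m-1)}{m(d+2)}(\mathrm K(\x,\y)-\Lambda)^2$. For $\mathrm{SMREG}$, the
tail bound of Theorem~\ref{thm:tail} holds for all $\theta>0$, with
\[
G\ge \Lambda^4e^{m\theta\Lambda}\,\frac{\theta^4m(m-1)}{4(d+2)}\,\|\x+\y\|^4 .
\]
\end{corollary}

The first assertion is Theorem 2 of \citet{performer}. Their Theorem 3 is the
second assertion with $\Lambda^m$ in place of $\Lambda^4e^{m\theta\Lambda}$.
Since $\Lambda\le1$, it follows as printed for all $m\ge4$. For $m=2,3$ the
printed form fails (Appendix~\ref{app:discussion}).

\section{Conclusion}

The variance and tail guarantees for positive orthogonal random features are two
cases of one product inequality. A single crossing reduces that inequality to
quadratic features, for which the gap comes from the identity
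$\E[T_1T_2]=1/(d(d+2))$. The correction to the tail bound changes only a
coefficient: the FAVOR+ algorithm and its advantage over independent sampling in
every dimension are unaffected.

\appendix
\section*{APPENDIX: Rethinking the Orthogonality Gap with a Single Crossing}
\section{Theoretical results}

\subsection{Proof of Theorem \ref{thm:product}}

\paragraph{Averaging lengths and signs.}
The vector $\mathbf U\z$ has the law of $\|\z\|\mathbf v$, where $\mathbf v$ is
uniform on the unit sphere. Put $T_i=v_i^2$. The $T_i$ are exchangeable, lie in
$(0,1)$ almost surely, and have mean $1/d$. Given $(T_1,\dots,T_d)$, the signs of
the $v_i$ and the lengths $R_i$ are all independent, and the signs are uniform.
Averaging over them gives
\begin{equation}\label{eq:average}
\E\prod_{i=1}^m\varphi\big((\omega_i^{\ort})^\top\z\big)=\E\prod_{i=1}^m f(T_i),
\qquad \mu=\E f(T_1),
\qquad\text{where } f(t)=\E\,\varphi_0\big(R^2\|\z\|^2t\big).
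\end{equation}
Like $\varphi_0$, the function $f$ is nonnegative, nondecreasing and convex, with
$f(0)=c$. In particular $b,c\ge0$. It is finite on $[0,1)$, because
$f(t)\,\mathbb P[T_1>t]\le\mu$.

\paragraph{Replacing the factors.}
Let $\ell(t)=c+bdt$, so that $\ell(0)=f(0)$ and $\E\ell(T_1)=\E f(T_1)$.

\begin{lemma}[single crossing]\label{lem:cross}
For any nondecreasing $h_2,\dots,h_m:[0,1)\to[0,\infty)$,
\[
\E\Big[f(T_1)\prod_{i=2}^mh_i(T_i)\Big]\le
\E\Big[\ell(T_1)\prod_{i=2}^mh_i(T_i)\Big].
\]
\end{lemma}

\begin{proof}
Given $T_1=t$, the vector $(T_2,\dots,T_d)$ has the law of
$(1-t)(W_2,\dots,W_d)$, where the $W_i$ are the squared coordinates of a uniform
unit vector in $\R^{d-1}$. So the conditional mean of $\prod_{i\ge2}h_i(T_i)$ is
$H(t)=\E\prod_{i\ge2}h_i((1-t)W_i)$, which is finite and nonincreasing on $(0,1)$.

The convex function $D=f-\ell$ is continuous on $(0,1)$ and $\E D(T_1)=0$, so
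$D(s)=0$ for some $s\in(0,1)$. As $D(0)=0$ too, convexity gives $D\le0$ on
$[0,s]$ and $D\ge0$ on $[s,1)$. Thus $D(t)(H(t)-H(s))\le0$, that is,
\[
f(t)H(t)\le\ell(t)H(t)+H(s)D(t)\qquad\text{for all }t\in(0,1).
\]
Put $t=T_1$ and take expectations. The last term has mean zero.
\end{proof}

Both $f$ and $\ell$ are nonnegative and nondecreasing. By exchangeability,
Lemma~\ref{lem:cross} therefore lets us replace the $m$ factors in
\eqref{eq:average} one after another:
\begin{equation}\label{eq:replace}
\E\prod_{i=1}^mf(T_i)\le\E\prod_{i=1}^m(c+bdT_i)
=\sum_{k=0}^m\binom mk c^{m-k}b^k\,d^k\,\E[T_1\cdots T_k].
\end{equation}
If $\varphi(x)=c+\beta x^2$, then $f$ is affine, so $f=\ell$ and equality holds.

\paragraph{The quadratic case.}
Write a standard Gaussian vector as $\gamma=\|\gamma\|\mathbf v$, with
independent length and direction. Then
$1=\E[\gamma_1^2\cdots\gamma_k^2]=\E\|\gamma\|^{2k}\,\E[T_1\cdots T_k]$. Hence
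$d^k\E[T_1\cdots T_k]=\rho_k$, and \eqref{eq:replace} is the first inequality of
\eqref{eq:product}. We have $\rho_0=\rho_1=1$, and $\rho_k\le1$ for all $k$ by
Jensen's inequality. Since $\E\|\gamma\|^4=d(d+2)$, we also have
$1-\rho_2=2/(d+2)$. Comparing with the binomial expansion of $\mu^m=(c+b)^m$ and
keeping only the deficit at $k=2$ gives the second inequality. For $m=2$ there is
no other deficit. \qed

\subsection{Proof of Theorem \ref{thm:mse}}

If $\E X^2=\infty$, the right side is infinite. Otherwise put
$X_i=g((\omega_i^{\ort})^\top\z)$. These variables are exchangeable and each has
the law of $X$, so $X_1X_2$ is integrable and
\[
\MSE\big(\widehat F_m^{\ort}(\z)\big)-\MSE\big(\widehat F_m^{\iid}(\z)\big)
=\Big(1-\frac1m\Big)\big(\E[X_1X_2]-F(\z)^2\big).
\]
Theorem~\ref{thm:product}, with two factors and $\varphi=g$, gives
$\E[X_1X_2]-F(\z)^2\le-\frac2{d+2}(F(\z)-a_0)^2$. \qed

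\subsection{Proof of Theorem \ref{thm:tail}}

Take $\varphi=e^{\theta g}>0$, so that $\mu=M_X(\theta)$ and $c=e^{\theta a_0}$.
By Markov's inequality and Theorem~\ref{thm:product},
\[
\mathbb P\big[\widehat F_m^{\ort}(\z)>a\big]\le
e^{-\theta ma}\,\E\prod_{i=1}^m\varphi\big((\omega_i^{\ort})^\top\z\big)
\le e^{-\theta ma}\big(M_X(\theta)^m-G\big).
\]
The coefficients of $\varphi$ are nonnegative, and that of $x^2$ is
$c(\theta a_2+\theta^2a_1^2/2)$. So $\varphi_0(t)\ge c+c\,\theta^2a_1^2t/2$, and
by isotropy
\[
M_X(\theta)-c=\E\,\varphi_0\big((\omega^\top\z)^2\big)-c
\ge\frac{c\,\theta^2a_1^2}{2}\cdot\frac{\|\z\|^2\,\E\|\omega\|^2}{d}.
\]
Squaring and multiplying by $m(m-1)c^{m-2}/(d+2)$ gives \eqref{eq:gap}. \qed

\subsection{Discussion of Theorem \ref{thm:tail}}\label{app:discussion}

Nothing in this subsection is used in the proofs above. Theorem 5 of
\citet{performer} states the tail bound with the gap
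\[
\frac{\theta^4m(m-1)}{4d^2(d+2)}\;a_0^{m-2}a_1^2\;
\|\z\|^4\big(\E\|\omega\|^2\big)^2
\]
(the exponent is typeset $M-2$ in the statement and $m-2$ in its proof). Fix any
$2\le m\le d$. Let $\Omega$ be uniform on the unit sphere, and take $\theta=1$,
$g(x)=e^{x/r}$ and $\z=r\mathbf e_1$. The law of $X$ does not depend on $r$, and
$M_X(1)\le e^e$. However, $a_0^{m-2}a_1^2\|\z\|^4=r^2$. For large $r$ the
asserted upper bound on a probability is therefore negative.

The error is one of bookkeeping. The original proof retains the terms
$X_i^2X_j^2$ and selects the linear term of $g$ in each of the four factors. This
selection has weight $a_1^4$, but it is recorded as $a_1^2a_0^{m-2}$.

The same slip affects Theorem 3 of that paper (where we read $M_Z$ as $M_X$) when
$m\in\{2,3\}$. Take $\x=\frac12\mathbf e_1+r\mathbf e_2$,
$\y=\frac12\mathbf e_1-r\mathbf e_2$ and $\theta=1/\Lambda$. Then
$M_X(\theta)\le\exp(e^{\sqrt d})$ for all $r$. The printed gap equals
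$\Lambda^{m-4}m(m-1)/(4(d+2))$, which tends to infinity with $r$, so the bound
again becomes negative. Corollary~\ref{cor:softmax} gives a valid replacement in
these two cases and implies the printed bound in all others.

\end{document}
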